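# A Short Proof of the Optimality of Depolarizing Noise for Quantum Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum local differential privacy (QLDP) limits how well any measurement can distinguish two inputs of a quantum mechanism. Guan proved that, among unital $n$-qubit mechanisms with QLDP value $\varepsilon$, the worst-case fidelity and anti-trace distance utilities are at most $e^\varepsilon/(e^\varepsilon+2^n-1)$, and that only depolarizing noise attains this value. Nuradha, Bhalerao and Leditzky extended the bound to all mechanisms by averaging over the unitary group.

This paper gives a shorter proof, directly from the definitions. If an $\varepsilon$-QLDP mechanism $\mathcal N$ has utility $u$, then $e^\varepsilon\mathcal N(\psi)-uI$ is positive semi-definite for every pure state $\psi$. Comparing one diagonal entry of this matrix with its trace gives the bound, and equality in that comparison determines the mechanism. The proof works in every dimension and does not use unitality. It also shows that the optimal $(\varepsilon,\delta)$-QLDP mechanism is unique.

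**Keywords:** Quantum Local Differential Privacy, Depolarizing Noise, Randomized Response, Uniqueness.

## 1 Introduction

A user who sends a quantum state to an untrusted server can protect it by first adding noise. Quantum local differential privacy [3] measures this protection by a parameter $\varepsilon$: changing the input may change the probability of any measurement event by a factor of at most $e^\varepsilon$. The noise also damages the state, which raises two questions:

1. How close to its input can the output of an $\varepsilon$-QLDP mechanism be, in the worst case?
2. Which mechanisms reach this limit?

Guan [2, Theorems 6 and 7] answered both questions for unital mechanisms in dimension $D=2^n$. For fidelity and anti-trace distance alike, the limit is $e^\varepsilon/(e^\varepsilon+D-1)$, and only depolarizing noise reaches it.

In this paper, we obtain both answers from one inequality. Suppose that $\mathcal N$ has utility $u$. On a pure input $\phi$, its output passes the test "is the state $\phi$?" with probability at least $u$. By privacy, its output on any other pure input $\psi$ passes the same test with probability at least $e^{-\varepsilon}u$. Since $\phi$ is arbitrary, $R=e^\varepsilon\mathcal N(\psi)-uI$ is positive semi-definite, and so

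$$
(e^\varepsilon-1)u\ \le\ \langle\psi|R|\psi\rangle\ \le\ \operatorname{tr}R\ =\ e^\varepsilon-Du .
$$

This is the bound. Equality makes $R$ a multiple of $\psi$, which says that $\mathcal N$ is depolarizing.

The contributions of this paper are:

1. *Proving* Guan's theorem in full, including its equality case, by this argument and without the unitality hypothesis (Theorem 1 and Corollary 1).
2. *Recovering* the $(\varepsilon,\delta)$ bound of [7] by the same argument, and adding that its optimizer is unique (Theorem 2).

No proof below depends on a cited result. All proofs are collected in the appendix.

### 1.1 Related Works

**Eigenvalue-based versus Direct Proofs.** Guan [2] first expresses the QLDP value through the extreme eigenvalues of $\mathcal N^\dagger(\psi)$, where $\mathcal N^\dagger$ is the adjoint map. Three successive estimates then relate these eigenvalues to the fidelity, and their equality conditions identify the optimizer. That argument fixes the test and varies the input, so it needs unitality to obtain $\operatorname{tr}\mathcal N^\dagger(\psi)=1$. We fix the input and vary the test. The normalization $\operatorname{tr}\mathcal N(\psi)=1$ is then automatic, and neither the adjoint nor a formula for the QLDP value is needed.

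**Twirling versus Direct Proofs.** The closest later work is by Nuradha, Bhalerao and Leditzky [7, Theorem 7], to whom the optimal values for non-unital mechanisms and for $\delta>0$ are due. They average a mechanism over the Haar measure on the unitary group. Privacy is preserved by joint convexity of the hockey-stick divergence, and utility does not decrease by concavity of fidelity and convexity of trace distance. The average is a depolarizing channel, whose parameter is then optimized. Li, Guan and Ying [5] use the same method for an entanglement-assisted notion of privacy. Our proof needs no integration, joint convexity or classification of covariant channels. Averaging also identifies only the *average* of an optimizer, and the theorem in [7] does not assert uniqueness.

**Classical versus Quantum Randomized Response.** Our idea comes from the standard counting argument for classical randomized response [9]. If an $\varepsilon$-private stochastic matrix $Q$ on $D$ symbols has $Q(y|y)\ge u$ for all $y$, then

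$$
1=\sum_y Q(y|x)\ \ge\ u+(D-1)e^{-\varepsilon}u .
$$

For classical optimality results of this kind, see Holohan, Leith and Mason [4] and Park, Asoodeh and Lee [8]. Applied in one orthonormal basis, this count already gives the quantum upper bound. We use all pure tests at once. This turns the count into a matrix inequality, which also settles the equality case.

## 2 Preliminaries

This section fixes the notation. Throughout, $\mathcal H$ is a Hilbert space of finite dimension $D\ge2$. An $n$-qubit system has $D=2^n$.

### 2.1 Quantum State

A *state* is a positive semi-definite matrix $\rho$ on $\mathcal H$ with trace one, so $0\le\rho\le I$. A unit vector $|\psi\rangle$ defines the *pure state* $\psi=|\psi\rangle\langle\psi|$. Every state is a convex combination of pure states.

### 2.2 Quantum Mechanism

A *mechanism* $\mathcal N$ is a completely positive, trace-preserving linear map on the matrices on $\mathcal H$. It is *unital* if $\mathcal N(I)=I$.

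**Example 1 (Depolarizing Noise).** For $1/D\le\eta\le1$, put $b=\frac{1-\eta}{D-1}$, so that $0\le b\le\eta$. On states, define

$$
\mathcal N_\eta(\rho)\ =\ \eta\rho+(1-\eta)\frac{I-\rho}{D-1}\ =\ (\eta-b)\rho+bI. \tag{1}
$$

This is a mixture of the identity map and the map $X\mapsto\operatorname{tr}(X)I/D$, with weights $\eta-b$ and $Db$. Both maps are unital, self-adjoint mechanisms, and hence so is $\mathcal N_\eta$. In particular, imposing (1) on the adjoint, as is done in [2], defines the same family.

### 2.3 Quantum Measurement

A *measurement* is a finite family of matrices $M_k\ge0$ that sum to $I$. On a state $\rho$, its outcome lies in a set $S$ with probability $\operatorname{tr}(M\rho)$, where $M=\sum_{k\in S}M_k$. The matrices $M$ that arise in this way are exactly those with $0\le M\le I$.

## 3 Quantum Local Differential Privacy

The adversary receives the output of the mechanism and may perform any measurement on it. Privacy is defined accordingly.

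**Definition 1** ([2, 3]). Let $\varepsilon\ge0$ and $0\le\delta\le1$. A mechanism $\mathcal N$ is *$(\varepsilon,\delta)$-QLDP* if

$$
\operatorname{tr}(M\mathcal N(\rho))\ \le\ e^\varepsilon\operatorname{tr}(M\mathcal N(\sigma))+\delta \tag{2}
$$

for all states $\rho,\sigma$ and all $0\le M\le I$. When $\delta=0$, it is called *$\varepsilon$-QLDP*.

The *QLDP value* $\varepsilon^*(\mathcal N)$ is the least $\varepsilon$ for which $\mathcal N$ is $\varepsilon$-QLDP, or $\infty$ if there is none. Our upper bounds use (2) only when $M$, $\rho$ and $\sigma$ are pure states.

## 4 Optimal Mechanisms for Utilities

In this section, we define the two utilities and then determine the mechanisms that maximize them.

### 4.1 Choices of Utilities

The fidelity and trace distance of two states are

$$
F(\rho,\sigma)=\Big[\operatorname{tr}\sqrt{\sqrt\rho\,\sigma\sqrt\rho}\Big]^2,\qquad T(\rho,\sigma)=\tfrac12\operatorname{tr}|\rho-\sigma| .
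$$

**Definition 2** ([2]). The *fidelity utility* and the *anti-trace distance utility* of $\mathcal N$ are

$$
F(\mathcal N)=\min_\rho F(\mathcal N(\rho),\rho),\qquad \hat T(\mathcal N)=1-\max_\rho T(\mathcal N(\rho),\rho),
$$

where $\rho$ ranges over all states.

The following textbook fact [6, Chapter 9] lets us treat both utilities together.

**Lemma 1.** *If $u$ is $F(\mathcal N)$ or $\hat T(\mathcal N)$, then $u\le\langle\phi|\mathcal N(\phi)|\phi\rangle$ for every pure state $\phi$.*

To show that the bound is attained, we need the known parameters of depolarizing noise [2, 7]. Both lemmas are verified in the appendix.

**Lemma 2.** *For $1/D\le\eta\le1$, we have $F(\mathcal N_\eta)=\hat T(\mathcal N_\eta)=\eta$. If $\eta<1$, then $\varepsilon^*(\mathcal N_\eta)=\ln\frac{(D-1)\eta}{1-\eta}$.*

### 4.2 Optimal Mechanisms

The two optimization problems of [2] are as follows.

**Problem 1.** Maximize $F(\mathcal N)$ over unital mechanisms with $\varepsilon^*(\mathcal N)=\varepsilon$.

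**Problem 2.** Maximize $\hat T(\mathcal N)$ over the same set.

To state the answer, write

$$
\eta(\varepsilon)=\frac{e^\varepsilon}{e^\varepsilon+D-1}.
$$

This is a bijection from $[0,\infty)$ onto $[1/D,1)$, with inverse $\eta\mapsto\ln\frac{(D-1)\eta}{1-\eta}$.

**Theorem 1.** *Every $\varepsilon$-QLDP mechanism $\mathcal N$, unital or not, satisfies*

$$
F(\mathcal N)\le\eta(\varepsilon)\qquad\text{and}\qquad\hat T(\mathcal N)\le\eta(\varepsilon).
$$

*In each inequality, equality holds if and only if $\mathcal N=\mathcal N_{\eta(\varepsilon)}$, that is,*

$$
\mathcal N(\rho)=\frac{(e^\varepsilon-1)\rho+I}{e^\varepsilon+D-1}\quad\text{for all states }\rho .
$$

Specializing to qubits gives Guan's result in its original form.

**Corollary 1** ([2, Theorems 6 and 7]). *Let $D=2^n$.*

1. *If $\mathcal N$ is unital and $\varepsilon=\varepsilon^*(\mathcal N)<\infty$, then $F(\mathcal N)$ and $\hat T(\mathcal N)$ are at most $e^\varepsilon/(e^\varepsilon+2^n-1)$. Either bound is attained if and only if $\mathcal N\in\{\mathcal N_\eta:2^{-n}\le\eta<1\}$.*
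2. *For every $\varepsilon\ge0$, Problems 1 and 2 both have optimal value $e^\varepsilon/(e^\varepsilon+2^n-1)$ and the unique solution $\mathcal N_{\eta(\varepsilon)}$.*

Keeping the term $\delta$ in (2) changes only the constants in the proof of Theorem 1. The optimal value below is that of [7, Theorem 7], and the uniqueness is additional.

**Theorem 2.** *Let $\varepsilon\ge0$ and $0\le\delta\le1$. Over all $(\varepsilon,\delta)$-QLDP mechanisms, each of $F$ and $\hat T$ has maximum*

$$
\eta=\frac{e^\varepsilon+(D-1)\delta}{e^\varepsilon+D-1},
$$

*and $\mathcal N_\eta$ is its only maximizer.*

## 5 Conclusion

Privacy and utility together force every output of a mechanism to dominate a fixed multiple of the identity. The optimal trade-off follows because a diagonal entry of the remainder cannot exceed its trace. At the optimum, the remainder on each pure input is a multiple of that input, so the mechanism is depolarizing. This holds for both utilities, in every finite dimension, and for both exact and approximate QLDP.

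## A Appendix

### A.1 Proof of Lemma 1

*Proof.* Put $\sigma=\mathcal N(\phi)$. The matrix $\sqrt\sigma\,\phi\sqrt\sigma$ has rank at most one and trace $\langle\phi|\sigma|\phi\rangle$, so $F(\sigma,\phi)=\langle\phi|\sigma|\phi\rangle$. The Hermitian matrix $\phi-\sigma$ has trace zero, so $T(\sigma,\phi)$ is the sum of its positive eigenvalues. Hence $T(\sigma,\phi)\ge\langle\phi|(\phi-\sigma)|\phi\rangle=1-\langle\phi|\sigma|\phi\rangle$. Now take $\rho=\phi$ in Definition 2. $\square$

### A.2 Proof of Lemma 2

*Proof.* By (1), $\mathcal N_\eta(\rho)=\eta\rho+(1-\eta)\tau$, where $\tau=(I-\rho)/(D-1)$ is a state. In an eigenbasis of $\rho$, with eigenvalues $p_k$, the output is diagonal with entries $q_k\ge\eta p_k$. Therefore

$$
F(\mathcal N_\eta(\rho),\rho)=\Big(\sum_k\sqrt{p_kq_k}\Big)^2\ge\eta,\qquad T(\mathcal N_\eta(\rho),\rho)=(1-\eta)\,T(\tau,\rho)\le1-\eta .
$$

Both utilities are thus at least $\eta$, and by Lemma 1 they are at most $\eta$.

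For the QLDP value, we use the usual two-sided estimate (compare [1, Lemma II.2]). By (1), every output lies between $bI$ and $\eta I$. So (2) holds with $e^\varepsilon=\eta/b$ and $\delta=0$. The ratio $\eta/b$ is attained when $\rho,\sigma$ are orthogonal pure states and $M=\rho$. $\square$

### A.3 Proof of Theorem 1

*Proof.* Let $u$ be $F(\mathcal N)$ or $\hat T(\mathcal N)$, and fix a pure state $\psi$. For every pure state $\phi$, Lemma 1 and (2) with $M=\phi$ give

$$
u\ \le\ \langle\phi|\mathcal N(\phi)|\phi\rangle\ \le\ e^\varepsilon\langle\phi|\mathcal N(\psi)|\phi\rangle . \tag{3}
$$

Thus $R=e^\varepsilon\mathcal N(\psi)-uI$ is positive semi-definite. Write $R$ in an orthonormal basis that contains $|\psi\rangle$. Its diagonal entries are nonnegative, so Lemma 1 at $\psi$ gives

$$
(e^\varepsilon-1)u\ \le\ \langle\psi|R|\psi\rangle\ \le\ \operatorname{tr}R\ =\ e^\varepsilon-Du . \tag{4}
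$$

Hence $u\le\eta(\varepsilon)$.

If $u=\eta(\varepsilon)$, then equality holds throughout (4), so all other diagonal entries of $R$ vanish. In a positive semi-definite matrix, a zero diagonal entry forces its row and column to vanish. Therefore $R=(e^\varepsilon-1)u\,\psi$, that is,

$$
\mathcal N(\psi)=\frac{(e^\varepsilon-1)\psi+I}{e^\varepsilon+D-1}.
$$

Since $\psi$ was arbitrary, linearity gives $\mathcal N=\mathcal N_{\eta(\varepsilon)}$. Conversely, this mechanism attains both bounds by Lemma 2. $\square$

### A.4 Proof of Corollary 1

*Proof.* By Lemma 2, the unital mechanism $\mathcal N_{\eta(\varepsilon)}$ has QLDP value exactly $\varepsilon$. It is therefore feasible for both problems, and it is the only member of $\{\mathcal N_\eta:2^{-n}\le\eta<1\}$ with that QLDP value. Both statements now follow from Theorem 1. $\square$

### A.5 Proof of Theorem 2

*Proof.* Let $\mathcal N$ be $(\varepsilon,\delta)$-QLDP, and take $u$ and $\psi$ as in A.3. The right side of (3) gains the term $\delta$, so $R=e^\varepsilon\mathcal N(\psi)-(u-\delta)I$ is positive semi-definite. Inequality (4) becomes

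$$
(e^\varepsilon-1)u+\delta\ \le\ \langle\psi|R|\psi\rangle\ \le\ \operatorname{tr}R\ =\ e^\varepsilon-D(u-\delta),
$$

which gives $u\le\eta$. If $u=\eta$, then as before $R=[(e^\varepsilon-1)\eta+\delta]\,\psi$, so

$$
\mathcal N(\psi)=\eta\psi+e^{-\varepsilon}(\eta-\delta)(I-\psi).
$$

Since $e^{-\varepsilon}(\eta-\delta)=\frac{1-\eta}{D-1}$, linearity gives $\mathcal N=\mathcal N_\eta$.

By Lemma 2, both utilities of $\mathcal N_\eta$ equal $\eta$, so it remains to check its privacy. We have $\eta=\delta+(1-\delta)\eta(\varepsilon)$, and hence $\mathcal N_\eta(\rho)=\delta\rho+(1-\delta)\mathcal N_{\eta(\varepsilon)}(\rho)$ by (1). As $\mathcal N_{\eta(\varepsilon)}$ is $\varepsilon$-QLDP, for all states $\rho,\sigma$ and all $0\le M\le I$,

$$
\operatorname{tr}(M\mathcal N_\eta(\rho))\ \le\ \delta+(1-\delta)e^\varepsilon\operatorname{tr}(M\mathcal N_{\eta(\varepsilon)}(\sigma))\ \le\ \delta+e^\varepsilon\operatorname{tr}(M\mathcal N_\eta(\sigma)).\qquad\square
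$$
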